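\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Exact Cost of a Posterior Average for\\ Adaptive Subsampling Algorithms with Subquadratic Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient MCMC and its variance-reduced versions approximate posterior averages while reading few data points and storing little. Their analyses compare upper bounds for particular schemes, and do not say what the best scheme can do. We determine the least number of data reads, including the leading constant, needed to approximate the posterior mean of a high-dimensional generalized linear model with Gaussian covariates. The lower bound holds for every algorithm that stores at most $d^{2-\delta}$ bits in dimension $d$. The algorithm may revisit data, choose each read in the light of all earlier ones, and compute without limit. The answer is the value of a one-dimensional control problem: when to observe a Brownian motion. It is attained by a variance-reduction algorithm with nearly linear storage. For linear regression, no adaptive rule improves on a cyclic sweep. For logistic regression, every data-independent rule, including uniform minibatches of any size, is strictly suboptimal beyond the first pass.
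\end{abstract}

\section{Introduction}

Stochastic gradient Markov chain Monte Carlo (SG-MCMC) \cite{WT} replaces the full gradient by a minibatch estimate, and variance reduction improves that estimate with stored information \cite{Dubey}. Chen, Wang, Zhang, Su and Carin \cite{Chen} proposed to compare such algorithms by their mean square error (MSE) at a fixed budget of data reads, and to require that they be economical in storage as well. They optimized an MSE bound over the minibatch size and introduced vrSG-MCMC, whose reference gradient is itself subsampled. Behind their analysis are two questions that upper bounds cannot settle: \emph{i}) what budget does the best storage-efficient algorithm need for a given MSE? and \emph{ii}) which data should it read, and what should it remember about them? We answer both, up to a factor $1+o(1)$, for generalized linear models whose sample size $N$ is proportional to the dimension $d$.

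We first fix the criterion. Let $\theta\in\R^d$ be the parameter, $\bar\theta$ its posterior mean given all the data, and $\hat\theta$ the output of an algorithm, for example the sample average of a chain. Averaging over the Bayesian model,
\begin{equation}\label{eq:mse}
\E|\hat\theta-\bar\theta|^2=\E|\hat\theta-\theta|^2-\E|\bar\theta-\theta|^2 .
\end{equation}
The last term does not depend on the algorithm, so the MSE on the left is determined by $\E|\hat\theta-\theta|^2$. A sequence of algorithms has \emph{accuracy} $q$ if $\limsup_{d\to\infty}\E|\hat\theta-\theta|^2/d\le1-q$.

Our main result is that accuracy $q$ costs $(\tau(q)+o(1))N$ reads, with $\tau$ given by \eqref{eq:tau} below. The lower bound is a time--space tradeoff, with its exact constant, for algorithms with unrestricted random access. Random access is the main difficulty. If the data are read in a fixed order, consecutive portions can be treated as players in a communication protocol. Random minibatches already destroy this structure, since each datum is read in different company on each visit. Adaptive reading adds a second obstacle: the choice of what to read itself carries information, and the data just read may unlock stored information about the others.

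\section{Preliminaries}\label{sec:prelim}

The prior on $\theta$ is uniform on the sphere of radius $\sqrt d$. Given $\theta$, the data $(a_i,y_i)_{i\le N}$ are independent, with
\[
a_i\sim\mathcal N(0,\mathrm{Id}/d),\qquad y_i\sim p(\cdot\mid a_i\cdot\theta),\qquad N/d\to\alpha\in(0,\infty).
\]
Let $A$ be the matrix with rows $a_i$, and let $s(y,z)=\partial_z\log p(y|z)$. Throughout, $Z\sim\mathcal N(0,1)$ and $Y\sim p(\cdot|Z)$.

\begin{assumption}\label{ass:model}
Labels lie in a closed subset of $\R$, and $p(y|z)$ is a positive density with respect to a fixed measure. The function $\log p$ and its first two derivatives in $z$ are jointly continuous, $|\partial_zs|\le L$, and $s(Y,0)$ has finite moments of all orders.
\end{assumption}

Linear, logistic, probit and Student-$t$ regression satisfy this assumption. Log-concavity is not required.

\begin{assumption}\label{ass:alg}
An algorithm with \emph{budget} $T$ and \emph{storage} $S$ has a state of $S$ bits and runs for $T$ steps. In each step it chooses an index $i$ as a function of its state, reads $(a_i,y_i)$, and computes its next state from the old state and this datum. The output is a function of the final state. All these maps are arbitrary measurable functions, and may depend on the step number and on free randomness. We assume $S\le d^{2-\delta}$ for some fixed $\delta\in(0,1)$.
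\end{assumption}

The budget is that of \cite{Chen}: a minibatch of size $n$ costs $n$. Finite-precision implementations of SGLD, SGHMC, vrSG-MCMC and SVRG-LD satisfy Assumption~\ref{ass:alg}, with any minibatch sizes, step sizes and importance-sampling rules. So does SAGA-LD, whose table holds one number per datum in these models. The exponent $2$ cannot be raised, because $d^{2+o(1)}$ bits hold the whole data set to high precision.

\section{Optimal Variance Reduction}

We first define a control problem for a single datum and state the lower bound. We then turn any solution of the control problem into an algorithm.

\subsection{The necessary budget: a control perspective}

Let $(\omega_r)_{0\le r\le1}$ be a standard Brownian motion with $\omega_1=Z$, and draw $Y$ from $p(\cdot|Z)$. Think of $\omega_r$ as the prediction of $a_i\cdot\theta$ offered by an estimate of accuracy $r$. Put
\[
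G_r=G_r(Y,\omega_r)=\E[s(Y,Z)\mid Y,\omega_r],\qquad I(r)=\E G_r^2,\qquad f(r)=\frac r{1-r}.
\]

\begin{definition}
A \emph{policy} makes reads at levels $0\le Q_1\le Q_2\le\dots\le1$. The $n$th read reveals $Y$ and $\omega_{Q_n}$. Before each read, including the first, the policy decides whether to stop and otherwise chooses the level, using an independent seed and what has been revealed so far. Its \emph{cost} is the expected number of reads. Its \emph{information} is $J(r)=\E G_{Q(r)}^2$, where $Q(r)$ is the last level read that is at most $r$. If there is none, the term is $0$.
\end{definition}

Define
\begin{equation}\label{eq:tau}
\tau(q)=\inf\big\{\text{cost}:\ \alpha J(r)\ge f(r)\text{ for all }r\in[0,q]\big\}.
\end{equation}
The constraint says that the gradients collected up to accuracy $r$ must contain enough information to sustain that accuracy. Since $J\le I$, the relevant range ends at
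\[
q_\infty=\inf\{r\in[0,1):\alpha I(r)\le f(r)\},
\]
the first fixed point of Bayes approximate message passing (AMP) \cite{Rangan,CMW}. We have $\tau(q)<\infty$ for $q<q_\infty$ (Lemma~\ref{lem:policy}).

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:model} and~\ref{ass:alg}, every sequence of algorithms with accuracy $q<q_\infty$ satisfies
\[
\liminf_{d\to\infty}T/N\ge\tau(q).
\]
If instead $q<1$ and $\alpha I(r)<f(r)$ for some $r\le q$, then accuracy $q$ requires $T/N\to\infty$.
\end{theorem}

The proof has three parts. First, we regard the covariates as noisy copies of latent ones. The algorithm then depends smoothly on the latent data, and its storage appears as a small error matrix in Gaussian integration by parts. Second, a matrix martingale shows that adaptive reading cannot steer this error matrix towards the unknown part of $\theta$ (Lemma~\ref{lem:select}). It follows that the reads of a typical datum obey a policy. Third, we construct a control variate for the score of the data. It bounds the Fisher information of the algorithm's states by a sum over the data, with each term evaluated at the last visit (Proposition~\ref{prop:info}).

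\subsection{An algorithm that attains the budget}

Algorithm~\ref{alg} runs an independent copy of a policy for each datum, on a grid $0=q_0<\dots<q_M=q$. As in SAG \cite{SAG}, it keeps a table of old scores and the corresponding full gradient. The deterministic coefficients $b_{nr},c_{nr}$ are the corrections of AMP. They and the Gaussian vectors $\zeta_n$ are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Variance reduction with prioritized reads.}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a policy on the grid; $m_0=0$, $g_{-1}=0\in\R^N$, $v=0\in\R^d$
\STATE {\bf Output:} the estimate $m_M$
\FOR{$n=0$ to $M-1$}
\STATE $g_n=g_{n-1}$;
\FOR{each $i$ whose copy of the policy asks for a read at level $q_n$}
\STATE read $(a_i,y_i)$; \ $\omega_{n,i}=a_i\cdot m_n-\sum_{r<n}b_{nr}g_{r,i}$; \ pass $(y_i,\omega_{n,i})$ to that copy;
\STATE $g_{n,i}=G_{q_n}(y_i,\omega_{n,i})$; \ $v\leftarrow v+(g_{n,i}-g_{n-1,i})a_i$;
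\ENDFOR
\STATE $h_n=v-\sum_{r\le n}c_{nr}m_r$; \ $m_{n+1}=\sum_{r\le n}b_{n+1,r}h_r+\zeta_{n+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:model} hold, $q<q_\infty$ and $\epsilon>0$. A finite-precision version of Algorithm~\ref{alg} has accuracy $q-\epsilon$, budget at most $(\tau(q)+\epsilon)N$ and storage $O_\epsilon(d\log d)$. It performs $O_\epsilon(d)$ arithmetic operations per read.
\end{theorem}

Letting $\epsilon\to0$ slowly gives accuracy $q$ with budget $(\tau(q)+o(1))N$ and storage $d^{1+o(1)}$. This matches Theorem~\ref{thm:lower}.

\begin{remark}
Algorithm~\ref{alg} uses a bounded number of minibatches, while Theorem~\ref{thm:lower} allows a new decision after every datum. So there is no first-order gain from shrinking minibatches below a small fraction of $N$. Nor is there one from raising the storage from $d^{1+o(1)}$ to $d^{2-\delta}$.
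\end{remark}

\subsection{Comparison with existing variance-reduction schemes}

The algorithms of \cite{WT,Dubey,Chen} are \emph{oblivious}: their sequence of indices is independent of the data. To compare them with the optimum, let $q_{\rm cyc}$ solve
\begin{equation}\label{eq:cyc}
f(q_{\rm cyc}(t))=\alpha\int_{(t-1)_+}^tI(q_{\rm cyc}(t'))\,dt',
\end{equation}
and let $t_{\rm cyc}$ be its inverse. This is the cost of the policy that corresponds to a cyclic sweep.

\begin{corollary}\label{cor}
Consider linear regression with Gaussian noise, or logistic regression, and let $q<q_\infty$.
\begin{itemize}
\item[1)] Every oblivious algorithm with accuracy $q$ that satisfies Assumption~\ref{ass:alg} needs $(t_{\rm cyc}(q)-o(1))N$ reads.
\item[2)] For linear regression with noise variance $\Delta$, where $I(r)=1/(\Delta+1-r)$, we have $\tau(q)=t_{\rm cyc}(q)$.
\item[3)] For logistic regression, $\tau(q)<t_{\rm cyc}(q)$ whenever $t_{\rm cyc}(q)>1$.
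\end{itemize}
\end{corollary}

The value of rereading a datum is the conditional variance of the change in its score. In linear regression this depends only on when the datum was last read, so favoring large residuals gains nothing. In logistic regression it also depends on the last observed margin. No tuning of an oblivious scheme can use that dependence.

\section{Related Work}

Chen et al.\ \cite{Chen} and Dubey et al.\ \cite{Dubey} bound the MSE of specific chains, for general models and test functions. Johndrow, Pillai and Smith \cite{JPS} prove limitations of subsampling chains with prescribed control variates. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} give recent query bounds for sampling with stochastic gradients. Our model class is narrower than theirs. In exchange, the algorithm sees each datum in full and the constant is exact.

Bayesian online learning goes back to Opper \cite{Opper}. Manoel et al.\ \cite{MKTZ} analyze one-pass minibatch AMP and its optimality among procedures that retain marginals. Bayes AMP is optimal among full-batch first-order methods \cite{CMW,MW}. Randomly scheduled AMP is studied in \cite{CLO}, and adaptive scheduling of messages in \cite{EMK}. Algorithm~\ref{alg} combines these ideas with the SAG table, and its analysis is standard state evolution. The main contribution is the converse.

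Memory lower bounds for regression \cite{SSV,DKS,OAI}, tensor PCA \cite{DH} and multi-pass learning \cite{LTWY} concern fresh samples or a fixed stream, and do not identify leading constants. Cutting a computation into segments is classical for branching programs \cite{BRS,BSSV}. We also borrow the use of Fisher information under communication constraints \cite{BHO}, and the use of a weak Gaussian side channel to control posterior covariances \cite{Eldan,EM}. We know of no earlier exact time--space tradeoff for a statistical problem with adaptive random access.

\section{Conclusion}

Under subquadratic storage, the design of an optimal subsampling algorithm for the posterior mean reduces to the scalar problem \eqref{eq:tau}. A table of old scores is all the variance reduction that is needed, and the remaining gain lies in choosing which entries to refresh. The results are asymptotic and rely on Gaussian covariates and an isotropic prior. Other designs, and storage of order exactly $d^2$, are not covered.

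{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{BHO} L. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{BSSV} P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM}, 2003.
\bibitem{BMN} R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 2020.
\bibitem{BRS} A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. \emph{Comput. Complexity}, 1993.
\bibitem{CLO} B. \c{C}akmak, Y. Lu, M. Opper. Analysis of random sequential message passing algorithms for approximate inference. \emph{J. Stat. Mech.}, 2022.
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
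\bibitem{Chen} C. Chen, W. Wang, Y. Zhang, Q. Su, L. Carin. A convergence analysis for a class of practical variance-reduction stochastic gradient MCMC. arXiv:1709.01180.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem{DKS} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{Dubey} A. Dubey et al. Variance reduction in stochastic gradient Langevin dynamics. \emph{NIPS}, 2016.
\bibitem{DH} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 2024.
\bibitem{EM} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{PTRF}, 2020.
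\bibitem{EMK} G. Elidan, I. McGraw, D. Koller. Residual belief propagation. \emph{UAI}, 2006.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{JM} A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference}, 2013.
\bibitem{JPS} J. Johndrow, N. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.
\bibitem{LTWY} X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. arXiv:2310.08070.
\bibitem{MKTZ} A. Manoel, F. Krzakala, E. Tramel, L. Zdeborov\'a. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
\bibitem{MW} A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
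\bibitem{OAI} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{Opper} M. Opper. A Bayesian approach to on-line learning. In \emph{On-line Learning in Neural Networks}, 1998.
\bibitem{Rangan} S. Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.
\bibitem{SAG} M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.}, 2017.
\bibitem{SSV} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{WT} M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\end{thebibliography}}

\appendix

\section{Basic Setup}\label{app:setup}

\subsection{Policies}

By the Markov property, $G_{Q_n}$ is the conditional expectation of $s(Y,Z)$ given the seed and the first $n$ reads. Thus $0,G_{Q_1},G_{Q_2},\dots$ is a martingale bounded in $L^4$. The number of reads at levels at most $r$ is a stopping time for it.

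\begin{lemma}\label{lem:policy}
Let $q<q_\infty$. Some deterministic policy of finite cost has $\alpha J\ge f+c$ on $[0,q]$, with $c>0$. Consequently, if a policy has $\alpha J\ge f-\zeta$ on $[0,q]$, then $\tau(q)\le\mathrm{cost}+O(\zeta)$.
\end{lemma}
\begin{proof}
By martingale convergence, $I$ is nondecreasing and left-continuous, hence lower semicontinuous. By compactness, $\alpha I((r-h)_+)\ge f(r)+c$ on $[0,q]$ for some $h,c>0$. Read at the multiples of $h$. For the second claim, run this policy with probability $\zeta/c$ and the given one otherwise.
\end{proof}

\subsection{Parameters}

In Appendices~\ref{app:setup}--\ref{app:lower}, we fix algorithms of accuracy $q$ with $T\le bN$. We fix their randomness at a value that does not increase the expected error. We choose, in this order, a large integer $R$, a small $\eta$, a small $\sigma$ and a large integer $K$, and then let $d\to\infty$. Constants $C$ depend only on $\alpha,b,q$ and the likelihood. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta,R,\eta,\sigma,K$. We write $\varepsilon$ for any constant that the choice of $R,\eta,\sigma,K$ makes arbitrarily small. Finally,
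\[
t_0=d^{-\delta/10},\qquad k=\lceil d^{1-\delta/5}\rceil,\qquad\rho=\sqrt{1-\sigma^2}.
\]

\subsection{Latent covariates}

Let $\chi(y,z)=(1-\eta)e^{-\eta(z^2+s(y,0)^2)}$, $\tilde p=\chi p$ and $\tilde s=\partial_z\log\tilde p=s-2\eta z$.

\begin{lemma}\label{lem:latent}
For small enough $\sigma\le\eta$ and $\zeta\sim\mathcal N(0,1)$,
\[
p_{\rm bad}(y|z):=p(y|z)-\E\,\tilde p(y|\rho z+\sigma\zeta)\ \ge\ \tfrac\eta2\,p(y|z).
\]
\end{lemma}
\begin{proof}
Let $z'=\rho z+\sigma\zeta$, so that $\rho(z-z')=(1-\rho)z'-\sigma\zeta$. Taylor expansion at $z'$ and Young's inequality give, for small $\sigma$,
\[
\log\frac{\tilde p(y|z')}{(1-\eta)p(y|z)}\le-\eta\big(z'^2+s(y,0)^2\big)+\big(|s(y,0)|+L|z'|\big)|z-z'|+\tfrac L2|z-z'|^2\le C_\eta\sigma^2\zeta^2 .
\]
Take exponentials and expectations.
\end{proof}

Let $\varphi_d$ be the density of $\mathcal N(0,\mathrm{Id}/d)$. Since $|\theta|^2=d$, we may generate each datum as follows. Either it is \emph{good}: the pair $(x_i,y_i)$ has sub-probability density $\varphi_d(x)\tilde p(y|x\cdot\theta)$, and
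\[
a_i=\rho x_i+\sigma w_i,\qquad w_i\sim\varphi_d\text{ independent of everything else}.
\]
Or it is \emph{bad}: $x_i=a_i$, with sub-probability density $\varphi_d(x)p_{\rm bad}(y|x\cdot\theta)$. A datum is bad with probability at most $C\eta$. Because $\tilde p\le p$, the good pairs $(x_i,y_i)$ can be embedded in an i.i.d.\ sample from the original model. Gaussian bounds on submatrix norms therefore apply to them. For good $i$, write $z_i=x_i\cdot\theta$ and $s_i=\tilde s(y_i,z_i)$.

Bad data carry little information. Let $s_{\rm bad}=\partial_z\log p_{\rm bad}$. Differentiation gives $p_{\rm bad}(s_{\rm bad}-s)=\E_\zeta[(s-\rho\tilde s)\tilde p]$. By Cauchy--Schwarz and Lemma~\ref{lem:latent}, $p_{\rm bad}(s_{\rm bad}-s)^2\le\frac2\eta\E_\zeta[(s-\rho\tilde s)^2\tilde p]$. Integrated over $y$ and Gaussian $z$, the right side is at most $C\eta$. Hence
\begin{equation}\label{eq:bad}
\E[1_{\rm bad}\,s_{\rm bad}^2]\le C\sqrt\eta .
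\end{equation}

\subsection{Side channels}

Let $t,t'$ be independent and uniform on $[0,t_0]$; they are included in every conditioning. With independent standard Gaussian noise, define $\theta^\sharp=\sqrt t\,\theta+\text{noise}$ and, for good $i$, $y_i^\sharp=\sqrt{t'}s_i+\text{noise}$. The algorithm does not see these variables.

\begin{lemma}\label{lem:side}
Let $U$ be a random vector and $U^\sharp=\sqrt t\,U+\mathrm{noise}$. Suppose that $(t,\mathrm{noise})$ is independent of $(U,\mathcal A,\mathcal B)$. With $\mathsf I$ denoting mutual information,
\[
\E\|\Cov(U|\mathcal A,U^\sharp)\|_F^2\le\frac{\E|U|^2}{t_0},\qquad
\E\big|\E[U|\mathcal A,\mathcal B,U^\sharp]-\E[U|\mathcal A,U^\sharp]\big|^2\le\frac{2\,\mathsf I(U;\mathcal B|\mathcal A)}{t_0}.
\]
\end{lemma}
\begin{proof}
In a Gaussian channel, the derivative in $t$ of the minimum MSE is $-\E\|\Cov\|_F^2$. The derivative of the mutual information is half the minimum MSE \cite{GSV,EM}. Integrate both over $[0,t_0]$. For the second claim, use $\mathsf I(U;U^\sharp|\mathcal A)-\mathsf I(U;U^\sharp|\mathcal A,\mathcal B)=\mathsf I(\mathcal B;U^\sharp|\mathcal A)\le\mathsf I(\mathcal B;U|\mathcal A)$.
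\end{proof}

We use the first bound through the following estimate. Let $H,\Sigma\succeq0$ have polynomially bounded moments. Suppose that $\E\tr H=O(d^{1-\delta})$, that $\E\|\Sigma\|_F^2=O(d/t_0)$, and that $\|H\|\le C$ outside an event of probability $e^{-cd}$. Splitting the spectrum of $\Sigma$ at $\lambda$ gives $\tr H\Sigma\le\lambda\tr H+\|H\|\|\Sigma\|_F^2/\lambda$. Optimizing $\lambda$,
\begin{equation}\label{eq:trace}
\E\tr H\Sigma=O(d^{1-9\delta/20})=o(k^2/d).
\end{equation}

\subsection{Segments and blocks}

Cut the run into $K$ segments of at most $\lceil T/K\rceil$ reads. Let $\mathcal I_j$ be the set of indices read in segment $j$. The \emph{transcript} $F_l$ lists $\mathcal I_j$ and the state at the end of segment $j$, for $j\le l$. It takes at most $2^{K(S+N)}$ values. For each value $F$,
\begin{equation}\label{eq:cyl}
\{F_l=F\}=\bigcap_{j\le l}\{\text{an event depending only on }(a_i,y_i)_{i\in\mathcal I_j}\},
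\end{equation}
because $F$ specifies the state at the start of each segment.

The \emph{pattern} of $i$ at time $l$ is $\{j\le l:i\in\mathcal I_j\}$. For $1\le|P|\le R$ and $j=\max P\le l$, the \emph{class} $(P,l)$ consists of the good data whose pattern at time $l$ is $P$. Let $D_P$ denote all observed data read in the segments of $P$, and put
\[
u_P=\E[\theta\mid F_j,D_P,\theta^\sharp],\qquad q_P=|u_P|^2/d .
\]
Partition $\{1,\dots,N\}$ into $O(d/k)$ fixed groups of at most $k$ indices. A \emph{block} $B$ is the intersection of a class $(P,l)$ with a group. Its \emph{parent} $B_0\supseteq B$ is the intersection of $(P,j)$ with the same group. All estimates below are uniform over groups. We use two $\sigma$-fields:
\begin{itemize}
\item $\cH_B$ is generated by $F_j$, $D_P$, $\theta^\sharp$, the set $B$, and $(x_i,y_i^\sharp)_{i\in B}$;
\item $\cC_B$ is generated by $\theta$, $F_l$, the set of good data, all labels and side channels, and $(x_i,w_i)_{i\notin B}$.
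\end{itemize}
Write $\av\cdot=\E[\cdot|\cH_B]$, $u=\av\theta$, $g_i=\av{s_i}$, $\bar z_i=\av{z_i}$ and $r_i=s_i-g_i$.

Given $\theta$ and the observed data, the triples (good or bad, $x_i$, $y_i^\sharp$) are independent. By the proof of Lemma~\ref{lem:latent}, each has expected relative entropy $O(1)$ with respect to a law that does not involve $\theta$: a fair coin, $\mathcal N(\rho a_i,\sigma^2\mathrm{Id}/d)$ and $\mathcal N(0,1)$. The members of the group with pattern $P$ are described by $k$ bits. So the extra variables in $\cH_B$ have mutual information $O(k)$ with $\theta$, given $(F_j,D_P)$. Lemma~\ref{lem:side} yields $\E|u-u_P|^2=O(k/t_0)=o(d)$.

By its first bound, a posterior residual has inner product $o(d)$, in $L^2$, with every known vector of length at most $\sqrt d$. Therefore, in probability,
\begin{equation}\label{eq:overlap}
\theta\cdot(\theta-u)/d=1-q_P+o(1),\qquad q_{P\cup\{l\}}\ge q_P-o(1)\quad(l>j).
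\end{equation}
The second statement follows from $u_{P\cup\{l\}}\cdot u_P=|u_P|^2+o(d)$.

Let $\Lambda_i(z)=\tilde p(y_i|z)\exp\{-(y_i^\sharp-\sqrt{t'}\tilde s(y_i,z))^2/2\}$ and $\varsigma_i=(\log\Lambda_i)'(z_i)$. All moments of $\varsigma_i-s_i$ tend to zero. By Jensen's inequality, $z_i,\bar z_i,s_i,g_i$ have bounded moments of every order on $\{i\in B\}$.

\begin{lemma}\label{lem:ibp}
Let $X_B,W_B$ have rows $x_i,w_i$ for $i\in B$, and let $\Xi=\E[W_B|\cC_B,X_B]$.
\begin{itemize}
\item[a)] Given $\cH_B$, the law of $\theta$ is proportional to $\nu(d\theta)\prod_{i\in B}\Lambda_i(x_i\cdot\theta)$, with $\nu$ measurable for $\cC_B$. In particular, $\nabla_{x_i}\av h=\av{\nabla_{x_i}h}+\av{(h-\av h)\varsigma_i\theta}$.
\item[b)] Let $v_i$ be vector-valued $C^1$ functions of $X_B$, which may also depend on $\cC_B$. Whenever the terms are integrable,
\begin{equation}\label{eq:ibp}
\E\sum_{i\in B}\Big[x_i\cdot v_i-\frac1d\big(\operatorname{div}_{x_i}v_i+\varsigma_i\,\theta\cdot v_i\big)\Big]=\frac\rho\sigma\,\E\sum_{i\in B}\Xi_i\cdot v_i .
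\end{equation}
\item[c)] $\E|\Xi(\theta-u)|^2+\E|\Xi^\top r|^2=o(k^2/d)$, and $\E|\sum_{i\in B}g_ir_i|=o(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:cyl}, the rows of $B$ enter the transcript only through a constraint $\rho X_B+\sigma W_B\in E$. The set $E$ is determined by $F_j$, $B$, the labels in $D_P$ and the other rows of $D_P$. Later segments impose no constraint, since they do not read $B$. The constraint does not involve $\theta$ and is known under $\cH_B$, which proves a).

Given $\cC_B$, the density of $X_B$ is proportional to $\Psi(X_B)\prod_i\varphi_d(x_i)\Lambda_i(x_i\cdot\theta)$, where $\Psi$ is the Gaussian probability of the constraint over $W_B$. We have $\nabla\log\Psi=(\rho d/\sigma)\Xi$, so integration by parts proves b).

The same description shows that $\Xi$ is $\cH_B$-measurable. Summing over transcripts gives $\mathbb P(\Psi\le a)\le2^{K(S+N)}a$. A law with relative entropy $D$ from $\mathcal N(0,\mathrm{Id}/d)$ has squared mean at most $2D/d$. Hence $\E\|\Xi\|_F^2\le\frac2d\E\log(1/\Psi)=O(d^{1-\delta})$. By Jensen's inequality and Gaussian concentration, $\|\Xi\|\le C$ outside an exponentially small event. Apply Lemma~\ref{lem:side} to $\theta$ and to $(s_i)_{i\in B}$, and use \eqref{eq:trace}. Finally, $\av{|\sum g_ir_i|}\le|g|\,\|\Cov(s_B|\cH_B)\|^{1/2}$, whose expectation is $O(k^{1/2}(k/t_0)^{1/4})=o(k)$.
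\end{proof}

\section{Adaptive Selection}\label{app:select}

Lemma~\ref{lem:ibp}c) centers $\theta$ after conditioning on which rows were left unread. We also need to center it before that choice is made. The next lemma permits this. Although the prediction of the unread rows may move a long way, its predictable variation can be made small in every direction.

\begin{lemma}\label{lem:select}
Let $W$ have at most $k$ rows and independent $\mathcal N(0,1/d)$ entries, conditioned on a set $E$ of probability $e^{-D}$. A decision tree reads rows one at a time and then stops. Let $\pi$ be the ordered list of rows read, and $\Xi$ the conditional mean of the remaining rows. There are a conditional expectation $\Xi_0=\Xi_0(E,W)$ of $W$ and a matrix $V=V(E,W,\pi)\succeq0$, not otherwise depending on the tree, such that for every fixed $e\in\R^d$,
\[
\E|\Xi e|^2\le\E|\Xi_0e|^2+\E\,e^\top Ve,\qquad
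\E\big[\|\Xi_0\|_F^2+\tr V\big]\le\frac{11D}d,\qquad
\|V\|\le\frac{24k}d(2+\log_2k)^2 .
\]
\end{lemma}
\begin{proof}
An observer follows the tree and reveals additional information. Step $n\ge1$ consists of the $n$th read followed by these revelations, and step $0$ consists of revelations only. Let $U_n$ be the set of rows unread after step $n$, and $\Xi_n$ their conditional mean at the end of that step. Let $\Delta_n$ be the change of the conditional mean of the rows $U_n$ during step $n$. Put
\[
C_n=\E[\Delta_n^\top\Delta_n\mid\text{steps}<n],\qquad V_n=C_1+\dots+C_n,\qquad V_{-1}=V_0=0,
\]
and let $V$ be the final $V_n$.

Set $\vartheta=8k/d$. In step $n$, the observer looks for a unit vector $v$, orthogonal to all those used before, such that
\[
v^\top V_{n-1}v+\E\big[|W_{U_n}v|^2\mid\text{current information}\big]>\vartheta .
\]
While one exists, the observer reveals the \emph{column} $W_{U_n}v$. Every conditional law here is a Gaussian conditioned on $E$ and on the revealed values. So the construction depends on the tree only through $\pi$. The set $U_n$ is known before step $n$. Orthogonality of martingale increments and Jensen's inequality now give the first bound.

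\emph{The trace.} The matrix $W$ is revealed in orthogonal pieces: columns, unknown parts of rows, and a final remainder. Without the conditioning on $E$, each piece would be a fresh Gaussian. By the chain rule, the conditional relative entropies of the pieces have expected sum $D$. A piece with relative entropy $\kappa$ has squared mean at most $2\kappa/d$. If it is a column, its mean squared length is at most $(4\kappa+2k)/d$, by the entropy inequality and the Gaussian bound $\E e^{d|\cdot|^2/4}\le2^{k/2}$.

Let $\bar n$ be the expected number of columns and $\Sigma$ their expected total squared length. Telescoping shows that $\E[\|\Xi_0\|_F^2+\tr V]$ is the expected sum of the squared conditional means of the rows. Here each row is taken just before it is read, or at the end if it is never read. Thus
\[
\Sigma\le\frac{4D+2k\bar n}d,\qquad\E[\|\Xi_0\|_F^2+\tr V]\le\Sigma+\frac{2D}d,\qquad\vartheta\bar n\le\E\tr V+\Sigma .
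\]
The last inequality sums the observer's rule over the orthonormal vectors $v$. Together these give $4k\bar n\le10D$, and the second bound follows.

\emph{The norm.} Let $\Pi_n$ project onto the directions not used by the end of step $n$. Then $C_n=\Pi_{n-1}C_n\Pi_{n-1}\preceq\vartheta\,\mathrm{Id}$. The stopping rule also gives $\Pi_{n-1}V_{n-2}\Pi_{n-1}\preceq\vartheta\,\mathrm{Id}$, so $\Pi_{n-1}V_n\Pi_{n-1}\preceq3\vartheta\,\mathrm{Id}$.

Replace the last $\Pi_n$ by zero, and form the block matrix with entries $C_n^{1/2}(\Pi_{n'-1}-\Pi_{n'})$. It is upper triangular and has norm $\|V\|^{1/2}$. Every corner $\{n\le a\le n'\}$ has norm at most $\sqrt{3\vartheta}$. As in the Rademacher--Menshov argument, dyadic subdivision splits the triangle into at most $2+\log_2k$ families of rectangles. Each rectangle lies in a corner, and rectangles of one family share no rows or columns. Each family therefore has norm at most $\sqrt{3\vartheta}$.
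\end{proof}

\begin{proposition}\label{prop:local}
Let $B$ be a block of the class $(P,l)$. Compute $\bar z_i$ and $g_i$ either from $\cH_B$ or from the parent field $\cH_{B_0}$. For smooth, compactly supported $\phi$, put $\phi_i=\phi(y_i,z_i,\bar z_i,g_i)$. In both cases,
\[
\frac1k\sum_{i\in B}\Big[(1-q_P)(\partial_z\phi_i+r_i\phi_i)-(z_i-\bar z_i)\phi_i\Big]\longrightarrow0\quad\text{in }L^1 .
\]
\end{proposition}
\begin{proof}
Let $e=\theta-u$, with $u$ computed from the chosen field, and let $\Xi$ be the matrix of Lemma~\ref{lem:ibp} for $B$. We first show that $\E|\Xi e|^2=o(k)$. For $\cH_B$ this is Lemma~\ref{lem:ibp}c).

For the parent field, condition on $(\cC_{B_0},X_{B_0})$. This fixes $e$, by Lemma~\ref{lem:ibp}a). The matrix $W_{B_0}$ is then a conditioned Gaussian, with $\E D=O(d^{2-\delta})$. Segments $j+1,\dots,l$ form a decision tree on its rows and leave exactly $B$ unread. Apply Lemma~\ref{lem:select}. The matrix $\Xi_0$ is $\cH_{B_0}$-measurable, so \eqref{eq:trace} gives $\E|\Xi_0e|^2=o(k)$. The matrix $V$ is measurable for $(\cH_{B_0},\pi)$, so
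\[
\E\,e^\top Ve\le\E\tr\big(V\Cov(\theta|\cH_{B_0},\pi)\big)+\E\Big[\|V\|\,\big|\E[\theta|\cH_{B_0},\pi]-u\big|^2\Big].
\]
The first term is $o(k)$ by \eqref{eq:trace}. The list $\pi$ has entropy $O(k\log k)$. By Lemma~\ref{lem:side}, the second term is $O(k^2\log^3d/(dt_0))=o(k)$.

Now let $\hat v=\theta\cdot e/d$, and let $\Sigma$ be the average in the statement with $1-q_P$ replaced by $\hat v$. By \eqref{eq:overlap}, it suffices to show that $\Sigma\to0$. Apply \eqref{eq:ibp} to $v_i=\tanh(\Sigma)\phi_ie$. Its right side is at most $O(\sqrt k)\,\E|\Xi e|=o(k)$.

To compute the left side, let $\partial_i=e\cdot\nabla_{x_i}/d$. We have
\[
x_i\cdot e=z_i-\bar z_i,\qquad\partial_iz_{i'}=\hat v\,1_{i=i'},\qquad\tfrac1d\operatorname{div}_{x_i}e=-\av{\varsigma_i\hat v}=-\hat vg_i+o(1).
\]
By Lemma~\ref{lem:ibp}a), each of $\partial_i\bar z_{i'}$, $\partial_ig_{i'}$ and $\partial_i\hat v$ is an average over an independent posterior draw $\theta'$. The integrand is a variable with bounded moments times $\theta'\cdot e/d$. This last factor is bounded by $2$ and tends to zero in $L^2$, by Lemma~\ref{lem:side}. H\"older's inequality gives $\partial_i\phi_i=\hat v\,\partial_z\phi_i+o(1)$ and $\partial_i\Sigma=o(1)$, in mean. Thus \eqref{eq:ibp}, divided by $k$, reads $\E[\Sigma\tanh\Sigma]=o(1)$.
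\end{proof}

\section{The Information in the Transcript}\label{app:info}

For $l\le K$, let $\Gamma_l=\frac1d\sum g_i^2$. The sum runs over all blocks $B$ of the classes $(P,l)$, with $g_i$ computed from $\cH_B$. Put $\Gamma_0=0$ and $\bar f(r)=f(\min\{r,q\})$.

\begin{proposition}\label{prop:info}
Let $P^*\subseteq\{1,\dots,l\}$ have at most $R$ elements, and be chosen from $F_l$ and independent randomness. Let $u^*=\E[\theta|F_l,P^*,D_{P^*},\theta^\sharp]$, $q^*=|u^*|^2/d$ and
\[
\psi=\min\{1,(\bar f(q^*)-\Gamma_l)_+\}.
\]
Then $\E\psi^2\le\varepsilon+o(1)$.
\end{proposition}
\begin{proof}
In this proof, $\approx$ denotes a difference of at most $\varepsilon d+o(d)$ in mean. Include $P^*$ in every $\cC_B$. Call a datum \emph{active} if it lies in a class $(P,l)$ with $P\cap P^*=\emptyset$. Unless marked otherwise, sums run over active data. Put $\mathbf s=\sum s_ix_i$.

\emph{Step 1: integration by parts in $\theta$.} Let $\lambda=1/(1-\min\{q^*,q\})$ and $w=\lambda\{u^*-(\theta\cdot u^*/d)\theta\}$. This field is tangent to the sphere, with divergence $-\lambda(1-1/d)\theta\cdot u^*$. Condition on all latent and observed data and on the side channels. This fixes $\psi$, and we can integrate $\psi w$ by parts against the posterior.

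Unread data contribute zero in expectation. Given $\theta$ and the read data they are fresh, and their components orthogonal to $\theta$ are centered and independent of their scores. The side channels contribute $o(d)$. Every other inactive datum is bad, or is read in more than $R$ segments, or belongs to $D_{P^*}$. There are at most $T/R+R\lceil T/K\rceil$ of the last two kinds. By \eqref{eq:bad}, the moment bounds and the bounded norm of the design, these data contribute at most $\varepsilon d$. Since $\theta\cdot u^*=q^*d+o(d)$,
\begin{equation}\label{eq:stein}
\E[\psi\,\mathbf s\cdot w]\approx d\,\E[\psi\lambda q^*],\qquad|w|^2\approx d\lambda^2q^*(1-q^*)\le d\lambda q^* .
\end{equation}

The same bounds, with $\sigma\le\eta$, show that $\mathbf s$ is within mean square distance $\varepsilon d$ of $\sum_{\rm read}s(y_i,a_i\cdot\theta)a_i$. Listed in order of first reading, these summands are i.i.d.\ and centered given $\theta$. The off-diagonal part of the squared norm is a martingale with second moment $O(d)$. Hence
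\begin{equation}\label{eq:norm}
|\mathbf s|^2\approx\sum s_i^2 .
\end{equation}

\emph{Step 2: a control variate.} Let $\beta_i=\partial_z\tilde s(y_i,z_i)+r_i\varsigma_i$, and put
\[
\xi_i=r_ix_i-\tfrac1d\big(\beta_i\theta-\av{\beta_i\theta}\big),\qquad\xi=\sum\xi_i .
\]
Let $w_B$ be $\cC_B$-measurable with $\E|w_B|^2=O(d)$. Applying \eqref{eq:ibp} to $v_i=r_iw_B$ and using Lemma~\ref{lem:ibp}c),
\begin{equation}\label{eq:cv}
\E\sum_{i\in B}\xi_i\cdot w_B=\frac\rho\sigma\,\E\,r^\top\Xi w_B=o(k).
\end{equation}
Summed over the $O(d/k)$ blocks, this is $o(d)$.

\emph{Step 3: data that share a segment.} Write $i\sim i'$ if the patterns of $i$ and $i'$ intersect. For a family $v_i=c_ix_i+e_i$, define its size by $[v]^2=\sum(c_i^2+d|e_i|^2)$. The families $(\xi_i)$ and $(s_ix_i)$ have $[v]^2/d$ bounded in every $L^p$, uniformly in the parameters. We claim that, outside an exponentially small event,
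\begin{equation}\label{eq:mask}
\Big|\sum v_i\Big|\le C[v],\qquad\Big|\sum_{i\sim i'}v_i\cdot v'_{i'}-\sum c_ic'_i\Big|\le C2^RK^{-1/3}[v][v'] .
\end{equation}
The first bound follows from the norm of the design and Cauchy--Schwarz. For the second, inclusion--exclusion gives $1_{i\sim i'}=\sum(-1)^{|Q|+1}$, summed over the nonempty sets $Q$ contained in both patterns. For fixed $Q$, the data whose patterns contain $Q$ form a set $U$ with $|U|\le\lceil T/K\rceil$. Gaussian singular value bounds and a union bound give $\|X_UX_U^\top-\mathrm{Id}\|\le K^{-1/3}$ for all sets of this size. Also $|\sum_Ue_i|^2\le(C/K)\,d\sum_U|e_i|^2$. Each datum lies in at most $2^R$ of the sets $U$, so Cauchy--Schwarz proves \eqref{eq:mask}.

\emph{Step 4: data that share no segment.} Let $B$ be an active block. If $i'$ has a pattern disjoint from that of $B$, then $x_{i'},s_{i'},g_{i'}$ and $\xi_{i'}$ are $\cC_B$-measurable. So are $u^*$ and $w$. Let $\psi_B$ be $\psi$ with the terms whose patterns meet that of $B$ deleted from $\Gamma_l$. It is also $\cC_B$-measurable, and
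\[
|\psi-\psi_B|\le C(R/K)^{1/2}\Big(\tfrac1d\sum_{\rm all}g_i^4\Big)^{1/2}.
\]
Apply \eqref{eq:cv} to $w_B=\psi_Bw$ and to $w_B=\psi_B\sum_{i'\not\sim B}(2s_{i'}x_{i'}-\xi_{i'})$. By \eqref{eq:mask}, applied to the family $(\psi-\psi_B)\xi_i$, we may then replace $\psi_B$ by $\psi$. Adding the pairs $i\sim i'$ by \eqref{eq:mask}, we obtain
\[
\E[\psi\,\xi\cdot w]\approx0,\qquad\E[\psi\,\xi\cdot(2\mathbf s-\xi)]\approx\E\Big[\psi\sum r_i(2s_i-r_i)\Big].
\]
With \eqref{eq:norm}, the second relation gives $\E[\psi|\mathbf s-\xi|^2]\approx\E[\psi\sum g_i^2]\le d\,\E[\psi\Gamma_l]$.

Finally, multiply $2(\mathbf s-\xi)\cdot w-|w|^2\le|\mathbf s-\xi|^2$ by $\psi$ and use \eqref{eq:stein}. Since $\lambda q^*\ge\bar f(q^*)$, we get $\E[\psi(\bar f(q^*)-\Gamma_l)]\le\varepsilon+o(1)$. The integrand is at least $\psi^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Pass to a subsequence with $T\le bN$. We construct a policy with cost at most $b+\varepsilon$ that nearly satisfies the constraint in \eqref{eq:tau}.

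\emph{Step 1: limits.} For each class $(P,l)$, form the empirical measure of $(y_i,z_i,\bar z_i,g_i)$, with weight $1/N$ per datum. We do this twice, once with the fields $\cH_B$ and once with the parent fields. Record also the numbers $q_P$ and $\Gamma_l$, the fraction of data first read in each segment, and $q_{\rm fin}=|\E[\theta|F_K,\theta^\sharp]|^2/d$. These finitely many objects are tight, with uniformly integrable quadratic moments in $(z,\bar z,g,\tilde s)$. Along a subsequence they converge jointly in distribution. We keep the same names for the limits.

Proposition~\ref{prop:local}, applied to a countable dense family of test functions, holds exactly in the limit. It is a first-order differential equation for the conditional law of $z$ given $(y,\bar z,g)$. With $\omega=\bar z-(1-q_P)g$, its solution is
\[
\mathsf K_{q_P}(dz|y,\omega)\ \propto\ \tilde p(y|z)\,e^{-(z-\omega)^2/(2(1-q_P))}\,dz ,
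\]
or the point mass at $\omega$ if $q_P=1$.

For a finite measure $m$ on pairs $(y,\omega)$, let $\Phi_rm$ be the $(y,z)$-marginal of $m\mathsf K_r$. The map $\Phi_r$ is injective. Indeed, for $r<1$, disintegrate over $y$ and divide the density of $z$ by $\tilde p(y|z)e^{-z^2/(2(1-r))}$. The result is the Laplace transform of $m(d\omega|y)$ times a known positive weight.

The two limit measures of a class have the same $(y,z)$-marginal. Hence they have the same $(y,\omega)$-marginal, which we call $m_{P,l}$. In the parent version, the entries attached to a datum do not depend on $l$. So $m_{P,l}$ decreases in $l$. The data that leave $(P,l-1)$ at time $l$ form the class $(P\cup\{l\},l)$. Thus, for $|P|<R$ and $l>\max P$,
\begin{equation}\label{eq:flow}
m_{P,l-1}-m_{P,l}\ge0,\qquad\Phi_{q_P}(m_{P,l-1}-m_{P,l})=\Phi_{q_{P\cup\{l\}}}m_{P\cup\{l\},l}.
\end{equation}
In the other version, Lemma~\ref{lem:ibp}c) gives $\int g^2=\int g\tilde s$. By Cauchy--Schwarz,
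\begin{equation}\label{eq:Gamma}
\Gamma_l\le\alpha\sum_P\int(\mathsf K_{q_P}\tilde s)^2\,dm_{P,l}.
\end{equation}

\emph{Step 2: a realization.} Fix $\zeta\in(0,1)$. Since $\E q_{\rm fin}\ge q$, the event $q_{\rm fin}\ge q-\zeta$ has probability at least $\zeta$. Call $P$ \emph{premature} if $\bar f(q_P)>\Gamma_{\max P}+\zeta$.

Apply Proposition~\ref{prop:info} with $l=K$ and $P^*=\emptyset$. Apply it also for each $l$, with $P^*$ the pattern at time $l$ of a uniformly chosen member of $\mathcal I_l$; if that pattern has more than $R$ elements, take $P^*=\emptyset$. We have $|\mathcal I_l|\le\lceil T/K\rceil$. So, when $\varepsilon$ is small compared with $\zeta^4$, Markov's inequality provides a realization of the limit in which Step 1 holds and
\begin{equation}\label{eq:real}
f(q)\le\Gamma_K+C\zeta,\qquad\sum_{P\text{ premature}}\operatorname{mass}(m_{P,\max P})\le\zeta .
\end{equation}
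Fix this realization.

\emph{Step 3: the policy.} The policy keeps a pattern as its state. It starts with pattern $\{l\}$ with probability equal to the fraction of data first read in segment $l$. With the remaining probability it never reads. On entering pattern $P$, it reads at level $q_P$. If $|P|<R$, it then moves to $P\cup\{l\}$ with probability
\[
\frac{d(m_{P,l-1}-m_{P,l})}{d\,m_{P,\max P}}(Y,\omega_{q_P}),\qquad l>\max P,
\]
and otherwise stops. It also stops when $|P|=R$. These probabilities sum to at most one. The levels are nondecreasing, by \eqref{eq:overlap}.

For the analysis, declare $(Y,Z)$ good with probability $\chi(Y,Z)$, unseen by the policy. Given goodness, $Y$ and the path up to level $r$, the law of $Z$ is $\mathsf K_r(\cdot|Y,\omega_r)$. We claim that on the event that $(Y,Z)$ is good and the policy's pattern up to $l$ is $P$, the sub-probability law of $(Y,\omega_{q_P})$ is $m_{P,l}$.

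For the class $(\{l\},l)$, the images of these two measures under $\Phi_{q_P}$ agree. This is because the data, in order of first reading, are i.i.d., and the law of large numbers holds uniformly over partial sums. Injectivity gives the claim for that class. The transition probabilities extend it from $(P,\max P)$ to every $(P,l)$. Then \eqref{eq:flow} and injectivity extend it to $(P\cup\{l\},l)$.

The policy therefore costs at most $b+CR\eta$. Let $J_l$ be the second moment of its score $G$ at its last read with segment number at most $l$. Revealing an event of probability at most $C\eta$ changes a conditional expectation of $s$ by at most $C\eta^{1/4}$ in $L^2$. To see this, use H\"older's inequality, separating the cases in which the event has conditional probability above and below $1/2$. So \eqref{eq:Gamma} gives
\begin{equation}\label{eq:JG}
\Gamma_l\le\alpha J_l+\varepsilon,\qquad J_{l+1}\le J_l+\varepsilon .
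\end{equation}
The second bound holds because a read with segment number $l+1$ has probability at most $b/K+C\eta$.

\emph{Step 4: feasibility.} Let $r\le q$ satisfy $f(r)>\zeta$. Let $l\le K$ be the largest index such that $f(r)>\Gamma_j+\zeta$ for all $j\le l$. Every pattern with $\max P\le l$ that is not premature has $q_P<r$. Outside an event of probability $\zeta+C\eta$, all reads with segment number at most $l$ thus lie below level $r$. Optional stopping and the $L^4$ bound give $J(r)\ge J_l-C\sqrt{\zeta+\eta}$.

If $l<K$, then $f(r)\le\Gamma_{l+1}+\zeta$. If $l=K$, use \eqref{eq:real}. In both cases \eqref{eq:JG} yields
\[
\alpha J(r)\ge f(r)-C\sqrt\zeta-\varepsilon .
\]
This is trivial when $f(r)\le\zeta$, so it holds on all of $[0,q]$. Both $\zeta$ and $\varepsilon$ are arbitrarily small. If $q<q_\infty$, Lemma~\ref{lem:policy} gives $\tau(q)\le b$. In any case, $J\le I$ gives $\alpha I\ge f$ on $[0,q]$, which proves the second assertion.\qed

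\section{Proof of Theorem~\ref{theo:upper}}\label{app:upper}
\makeatletter\def\@currentlabel{2}\makeatother\label{theo:upper}

\emph{A policy on a grid.} Mix a nearly optimal policy with a small fraction of the policy of Lemma~\ref{lem:policy}. The constraint in \eqref{eq:tau} then holds with a positive margin. Discard reads above $q$, and round each remaining level up to a fine grid. The rounded policy can simulate the observations of the original one by Brownian bridges. So it costs no more, and it has at least as much information at grid points. We may thus assume that the cost is at most $\tau(q)+\epsilon/2$, and that
\[
\gamma_n:=\alpha J(q_n)\ge f(q_{n+1}),\qquad n<M .
\]

\emph{State evolution.} Write $y_i$ as the quantile function of $p(\cdot|a_i\cdot\theta)$ evaluated at an independent uniform seed. If we formally define $\omega_{n,i}$ for all $i$, Algorithm~\ref{alg} becomes
\[
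\omega_n=Am_n-\sum_{r<n}b_{nr}g_r,\qquad h_n=A^\top g_n-\sum_{r\le n}c_{nr}m_r,\qquad m_n=\sum_{r<n}b_{nr}h_r+\zeta_n .
\]
Here $\omega_0=m_0=0$, and $g_n$ is a row-wise function of $(A\theta,\omega_1,\dots,\omega_n)$ and the seeds.

For Lipschitz functions $g_n$, state evolution \cite{JM,BMN} gives the following limits of empirical laws and second moments, in probability.
\begin{itemize}
\item The rows of $(A\theta,\omega_1,\omega_2,\dots)$ become centered Gaussian and independent of the seeds. Their covariance is the second-moment matrix of the coordinates of $(\theta,m_1,m_2,\dots)$.
\item The coordinates of $h_n$ become $\mu_n\theta+N_n$. Here $(N_n)$ is centered Gaussian, independent of $(\theta,\zeta_1,\zeta_2,\dots)$, and $\E N_nN_r=\alpha\E g_ng_r$.
\end{itemize}
This holds when $(\mu_n,c_{n1},\dots,c_{nn})$ is $\alpha$ times the expected gradient of $g_n$. Equivalently, it is $\alpha$ times the vector of linear regression coefficients of $g_n$ on $(Z,\omega_1,\dots,\omega_n)$.

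In the regression form, the statement extends to bounded functions that are continuous almost everywhere, provided the covariance of $(Z,\omega_1,\dots,\omega_n)$ is nonsingular. Indeed, approximate each $g_n$ by Lipschitz functions, uniformly outside a set of small limiting probability. Since $\|A\|=O(1)$, induction makes the two iterations arbitrarily close in normalized Euclidean distance.

\emph{The coefficients.} Suppose that in the limit $\omega_1,\dots,\omega_n$ are the Brownian values at $q_1,\dots,q_n$. The martingale property gives $\alpha\E g_ng_r=\gamma_r$ for $r\le n$. Gaussian integration by parts gives
\[
\mu_n=\frac{\alpha\E[g_n(Z-\omega_n)]}{1-q_n}=\alpha\E[g_ns(Y,Z)]=\gamma_n .
\]
So, jointly with $\theta$, the limits $(h_r)_{r\le n}$ are the values at the times $\gamma_r$ of the process $H_\gamma=\gamma\theta+\text{Brownian motion}$. Because $f(q_{n+1})\le\gamma_n$, Brownian interpolation constructs $H_{f(q_{n+1})}$, consistently with the earlier interpolations. It is a linear combination of the $h_r$ plus Gaussian noise independent of the data. Define $b_{n+1,r}$ and $\zeta_{n+1}$ by
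\[
m_{n+1}=(1-q_{n+1})H_{f(q_{n+1})}.
\]
Then $\E m_{n+1}\theta=q_{n+1}$, and $\E m_{n+1}m_r=q_r$ for $r\le n+1$. This closes the induction, and the final error is $1-q$.

\emph{Implementation.} Approximate the decision rules in probability, and the scores $G_{q_n}$ in $L^4$, by step functions whose discontinuities are null sets. The label map is also continuous almost everywhere. Keep $b$ and $\zeta$, and compute $c$ from the state evolution of the approximation. The Brownian covariance is nonsingular. Hence, by induction, all parameters of the state evolution and the cost converge to the values above as the approximation improves. Fix an approximation within $\epsilon/4$ in both cost and error.

By the same stability, rounding all numbers to $O(\log d)$ bits does not change the limits. The algorithm stores $O(M(N+d))$ numbers. Stop it if it exhausts the budget, an event of vanishing probability. Finally, project its output onto the ball of radius $\sqrt d$, which turns convergence in probability into the bound on expected error.\qed

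\section{Proof of Corollary~\ref{cor}}

In both models, $G_r$ is a nonconstant function of $\omega$ that is Lipschitz uniformly in $r$. For logistic regression this follows from $\partial_\omega G=\E[\partial_zs|Y,\omega]+\operatorname{Var}(s|Y,\omega)$, and from the fact that $G$ is nonzero and tends to $0$ as $y\omega\to\infty$. Hence $I$ is positive, strictly increasing and Lipschitz. The solution of \eqref{eq:cyc} is unique and strictly increasing, and it passes every level below $q_\infty$. For $U$ uniform on $[0,1]$, the \emph{cyclic policy} reads at the levels $q_{\rm cyc}(U+n)\le q$, $n\ge0$. It is feasible and costs $t_{\rm cyc}(q)$.

\emph{Parts 1) and 2).} Consider a feasible policy for which $J(r)=\E I(Q(r))$. Let $n(r)$ be its expected number of reads at levels at most $r$. Let $\varrho(t)=\inf\{r\le q:n(r)>t\}$, with $\inf\emptyset=q$. Since $\mathbb P(Q(r)>r')\le\min\{1,n(r)-n(r')\}$, stochastic domination gives
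\[
J(r)\le\int_{(n(r)-1)_+}^{n(r)}I(\varrho(t'))\,dt' .
\]
Letting $r\uparrow\varrho(t)$, we get $f(\varrho(t))\le\alpha\int_{(t-1)_+}^tI(\varrho(t'))\,dt'$. Gronwall's inequality gives $\varrho\le q_{\rm cyc}$, so the cost is at least $t_{\rm cyc}(q)$.

In linear regression, $G_r=(Y-\omega_r)/(\Delta+1-r)$. Its increments are independent of $Y$ and the past. So every policy has $J(r)=\E I(Q(r))$, which proves 2).

For an oblivious algorithm with fixed randomness, the patterns are deterministic. By the law of large numbers and the injectivity of $\Phi$, the measures $m_{P,l}$ of Appendix~\ref{app:lower} are proportional to one another for fixed $P$. The policy constructed there then ignores its observations, as does the policy of Lemma~\ref{lem:policy}. Their mixture has $J(r)=\E I(Q(r))$, which proves 1).

\emph{Part 3).} Let $t^*=t_{\rm cyc}(q)>1$ and $r=q_{\rm cyc}(t^*-1)>0$. The conditional gain $\E[(G_q-G_r)^2\mid Y,\omega_r]$ has mean $I(q)-I(r)>0$, and it tends to zero as $Y\omega_r\to\infty$. So for some $c>0$ it exceeds $(1+3c)$ times its mean on a bounded open set $O$ of probability greater than $c$.

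Take $h$ small, and delete the reads of the cyclic policy at times in $[t^*-h,t^*]$. Consider the event that the last remaining read has time in $[t^*-1-h,\,t^*-1+h/c]$ and observation in $O$. It has probability at least $h$. On this event, make one further read at a randomized time in $[t^*-h,t^*]$, with total rate $1/(1+c)$. By continuity, each such read gains at least $1+c$ times as much as a deleted one. So $J$ does not decrease at any level, while the cost falls by $hc/(1+c)$.\qed

\end{document}
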